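# An Optimal Entrywise Dual-Averaging Primal-Dual Method for Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lazy update in the stochastic dual-averaging primal-dual method of Tan, Qian, Ma and Zhang skips the zero entries of the data matrix. We ask how often the nonzero entries can be skipped. We give a method whose number of entry multiplications is governed by a truncated $\ell_{2/3}$ quasi-norm of the rows and columns. When entries are blocks accessed by multiplication and the problem is ill-conditioned, this number is optimal up to a universal constant *for every array of entry sizes*. This holds both for general composite problems and for empirical risk minimization with a general regularizer. With separable losses and regularizers, the method also improves the known running times for sparse and numerically sparse data.

## 1. Introduction

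Our subject is the composite problem
$$\min_x\ \{P(x):=f(Ax)+g(x)\},\tag{1}$$
where $A$ has $n$ rows and $d$ columns, $f$ is convex and $(1/\gamma)$-smooth, and $g$ is proper, closed and $\mu$-strongly convex, with $\mu,\gamma>0$. We distinguish three nested classes.

- **Class 0** has no further structure.
- **Class 1** has $f(w)=\sum_i f_i(w_i)$. This is empirical risk minimization, with the usual factor $1/n$ absorbed into $f_i$.
- **Class 2** also has $g(x)=\sum_j g_j(x_j)$, as in ridge regression or elastic-net logistic regression.

Tan, Qian, Ma and Zhang [1] treat these classes in turn. Their dual-averaging primal-dual method (DAPD) solves class 0, and its stochastic version SDAPD solves class 1. In class 2, any coordinate of a dual-averaging iterate can be recovered on demand, so the zero entries of $A$ cost nothing. With $N$ nonzero entries and largest row norm $\bar R$, their running time is $O\big((N+N\bar R/\sqrt{\mu\gamma})\log(1/\epsilon)\big)$.

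This bound charges an entry of size $10^{-9}$ as much as an entry of size $1$. We ask how often the nonzero entries really have to be used.

So that lower bounds make sense, we allow block entries: $x_j\in\mathbb R^k$ and $A_{ij}\in\mathbb R^{k\times k}$, with known sizes $m_{ij}\ge\|A_{ij}\|$. An ordinary matrix has $k=1$ and $m_{ij}=|a_{ij}|$. A *product* is the multiplication of one vector by one $A_{ij}$ or $A_{ij}^\top$.

Call each row and each column a *line*. Put $m_{uv}=m_{vu}=m_{ij}$ if the lines $u,v$ are row $i$ and column $j$, and $m_{uv}=0$ if both are rows or both are columns. Let $m_u=(m_{uv})_v$ and $R_u=\|m_u\|$. Rows are called *separable* in classes 1 and 2, and columns in class 2. Set $c_v=R_v$ if $v$ is separable and $c_v=\infty$ otherwise. For class $\ell$, define $\chi_u>0$ and $\Psi_\ell$ by
$$\chi_u=\sum_v\min\big\{c_v,\ \chi_u^{1/3}m_{uv}^{2/3}\big\},\qquad \Psi_\ell=\sum_u\chi_u.\tag{2}$$
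The root exists and is unique, because the sum divided by $\chi_u$ decreases strictly from $\infty$ to $0$. Each $\Psi_\ell$ is continuous and homogeneous of degree one in $m$, and
$$\Psi_2\le\Psi_1\le\Psi_0=\sum_u\|m_u\|_{2/3}.$$

We develop an entrywise method, EDAPD, which solves class $\ell$ with
$$O\left(\Big(N+\frac{\Psi_\ell}{\sqrt{\mu\gamma}}\Big)\log\frac1\epsilon\right)\tag{3}$$
products in expectation. In class 2 with $k=1$, this is also its running time. We then prove that (3) is optimal in classes 0 and 1, among all randomized methods, for every $m$ with $\Psi_\ell/\sqrt{\mu\gamma}\ge144N$.

**Notation.** Unmarked norms are Euclidean or spectral, and $\|a\|_{2/3}=(\sum_j|a_j|^{2/3})^{3/2}$. We write $\mathrm{prox}_h(a)=\arg\min_z\{h(z)+\frac12\|z-a\|^2\}$. The set of lines is $V$, and we assume that no line of $m$ is zero. An *arc* is an ordered pair $(u,v)$ with $m_{uv}>0$. There are $2N$ arcs, of which $N_u$ leave $u$. The $v$-th term of the first sum in (2) is denoted by $\nu_{uv}$, so that
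$$\sum_v\nu_{uv}=\chi_u,\qquad \nu_{uv}\le c_v,\qquad \nu_{uv}^3\le\chi_um_{uv}^2.\tag{4}$$

## 2. The Entrywise Dual-Averaging Primal-Dual Algorithm

We work with the saddle function $F(x,y)=g(x)+\langle y,Ax\rangle-f^*(y)$. Passing to the variables $\sqrt\mu\,x$ and $\sqrt\gamma\,y$ divides $A$, $m$ and $\Psi_\ell$ by $\sqrt{\mu\gamma}$. The following assumption therefore loses no generality, and all proofs use it.

**Assumption 2.1.** $\mu=\gamma=1$.

Write
$$z=(x,y)=(z_u)_{u\in V},\qquad h(z)=g(x)+f^*(y),\qquad J=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}.$$
A product *along the arc* $(u,v)$ is a multiplication by the block $J_{vu}$. The function $h$ is 1-strongly convex, and the saddle point $z^*$ is characterized by $-Jz^*\in\partial h(z^*)$. Since $J$ is skew-symmetric,
$$\mathcal G(z):=F(x,y^*)-F(x^*,y)=h(z)-h(z^*)+\langle Jz,z-z^*\rangle\ge\tfrac12\|z-z^*\|^2.\tag{5}$$

Let $\lambda_u=\max\{1,R_u\}$ and $\Lambda=\sum_u\lambda_u$. Call the arc $(u,v)$ *deferred* if $\nu_{uv}=c_v$. Each arc receives a rate and a weight:
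$$r_{uv}=\begin{cases}\lambda_u&\text{if it is deferred},\\ \min\{\lambda_u,\max\{1,\nu_{uv}\}\}&\text{otherwise},\end{cases}\qquad\theta_{uv}=\frac{m_{uv}^2}{r_{uv}}.$$
Note that $1\le r_{uv}\le\lambda_u$.

---

**Algorithm 1: Entrywise Dual-Averaging Primal-Dual (EDAPD) Method**

**Input:** $z^0$ and $T$.

Set $\eta=1/(5\Lambda)$, $B_t=(1-\eta)^{-t}$ and $\beta_t=B_{t+1}-B_t=\eta B_{t+1}$. Set $s^0=0$, and $\hat z^0_{uv}=z^0_u$ for every arc.

**For** $t=0,\dots,T-1$:

1. With $w^t_v=\sum_uJ_{vu}\hat z^t_{uv}$, define
$$\bar z^{t+1}=\mathrm{prox}_{(B_{t+1}-1)h}(z^0-s^t-\beta_tw^t),\qquad\Delta^t_{uv}=\bar z^{t+1}_u-\hat z^t_{uv}.$$
2. Draw a line $u$ with probability $\lambda_u/\Lambda$, and draw $\xi$ uniformly from $[0,\lambda_u]$. *Select* the arcs $(u,v)$ with $r_{uv}\ge\xi$, and let $W$ be the set of their endpoints $v$.
3. Let $\delta^t$ vanish except for
$$\delta^t_v=\frac{\Lambda}{r_{uv}}J_{vu}\Delta^t_{uv}\quad(v\in W),\qquad\delta^t_u=\sum_{v\in W}\frac{\Lambda}{r_{uv}}\theta_{uv}\Delta^t_{uv}.$$
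4. Set $s^{t+1}=s^t+\beta_t(w^t+\delta^t)$. Set $\hat z^{t+1}_{uv}=\bar z^{t+1}_u$ on the selected arcs, and keep the other copies.

**Output:** $z^T=\mathrm{prox}_{(B_T-1)h}(z^0-s^T)$.

---

Each arc keeps its own outdated copy of $z_u$ and is selected with probability $r_{uv}/\Lambda$. The term $\delta^t_v$ corrects for the outdated copy. The term $\delta^t_u$ pulls $z_u$ towards its copies, which pays for the variance of the correction. Section 3 shows how to avoid forming the dense vectors in the algorithm.

The pull slows $z_u$ down, so all arcs leaving $u$ must share one budget. The exponent $2/3$ comes from minimizing $\sum_vr_{uv}$ within this budget.

**Lemma 2.2.** *Every line $u$ satisfies $\sum_v\theta_{uv}/r_{uv}\le2$.*

*Proof.* The arcs with $r_{uv}=\lambda_u$ contribute at most $R_u^2/\lambda_u^2\le1$. Any other arc has $r_{uv}\ge\nu_{uv}=\chi_u^{1/3}m_{uv}^{2/3}$, so it contributes at most $m_{uv}^2/\nu_{uv}^2=\nu_{uv}/\chi_u$. These terms sum to at most 1 by (4). ∎

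As in [1], we follow the dual-averaging step through a potential function,
$$\phi_t(z)=\tfrac12\|z-z^0\|^2+(B_t-1)h(z)+\langle s^t,z\rangle.$$
It is $B_t$-strongly convex, and $z^T$ minimizes $\phi_T$. Let $D_t=\phi_t(z^*)-\min\phi_t$, and let $\mathbb E_t$ denote expectation given the iterations before $t$. We abbreviate $\bar z=\bar z^{t+1}$, $X_u=\|\bar z_u-z_u^*\|^2$ and $\hat X^t_{uv}=\|\hat z^t_{uv}-z_u^*\|^2$.

**Lemma 2.3.** *For every $t\ge0$,*
$$\mathbb E_tD_{t+1}\le D_t-\beta_t\Big(\mathcal G(\bar z)+\frac12\sum_{(u,v)}\theta_{uv}(X_u-\hat X^t_{uv})\Big).$$

*Proof.* The point $\bar z$ minimizes the $B_{t+1}$-strongly convex function $\psi=\phi_t+\beta_t(h+\langle w^t,\cdot\rangle)$, and $\phi_{t+1}=\psi+\beta_t\langle\delta^t,\cdot\rangle$. Hence
$$\min\phi_{t+1}\ge\psi(\bar z)+\beta_t\langle\delta^t,\bar z\rangle-\frac{\beta_t^2}{2B_{t+1}}\|\delta^t\|^2.$$
Using $\phi_t(\bar z)\ge\min\phi_t$, we obtain
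$$D_{t+1}\le D_t-\beta_t\Big(h(\bar z)-h(z^*)+\langle w^t+\delta^t,\bar z-z^*\rangle-\frac\eta2\|\delta^t\|^2\Big).\tag{6}$$

The point $\bar z$ does not depend on the current draw. The selection probabilities give
$$\mathbb E_t(w^t+\delta^t)_u=(J\bar z)_u+\sum_v\theta_{uv}\Delta^t_{uv}\qquad\text{for every line }u.$$
If $u$ is the line drawn, the Cauchy–Schwarz inequality and Lemma 2.2 give
$$\|\delta^t\|^2=\sum_{v\in W}\|\delta_v^t\|^2+\|\delta_u^t\|^2\le(1+2)\Lambda^2\sum_{v\in W}\frac{\theta_{uv}}{r_{uv}}\|\Delta^t_{uv}\|^2.$$
Therefore $\frac\eta2\mathbb E_t\|\delta^t\|^2\le\frac3{10}\sum_{(u,v)}\theta_{uv}\|\Delta^t_{uv}\|^2$. Substitute these two facts into (6), and use (5) and the identity
$$2\langle\Delta^t_{uv},\bar z_u-z_u^*\rangle=\|\Delta^t_{uv}\|^2+X_u-\hat X^t_{uv}.$$
The terms in $\|\Delta_{uv}^t\|^2$ may be dropped because $\frac12\ge\frac3{10}$. ∎

**Theorem 2.4.** *For every $T\ge1$, EDAPD satisfies*
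$$\mathbb E\|z^T-z^*\|^2\le\tfrac32(1-\eta)^T\|z^0-z^*\|^2,\qquad\mathbb E\,\mathcal G(\bar z^T)\le\tfrac3{2\eta}(1-\eta)^T\|z^0-z^*\|^2.$$

*Proof.* Let $\alpha_{uv}=\theta_{uv}/(10r_{uv}-2)$. Since $r_{uv}\ge1$, Lemma 2.2 gives $\sum_v\alpha_{uv}\le\frac14$. An arc is selected with probability $5\eta r_{uv}$, and $B_t=(1-\eta)B_{t+1}$. Thus
$$\begin{aligned}\alpha_{uv}\big(B_{t+1}\mathbb E_t\hat X^{t+1}_{uv}-B_t\hat X^t_{uv}\big)&=\beta_t\alpha_{uv}\big((5r_{uv}-1)(X_u-\hat X^t_{uv})+X_u\big)\\&=\beta_t\big(\tfrac12\theta_{uv}(X_u-\hat X^t_{uv})+\alpha_{uv}X_u\big).\end{aligned}$$
Put $\Phi_t=D_t+B_t\sum_{(u,v)}\alpha_{uv}\hat X^t_{uv}\ge0$. Summing over the arcs, adding Lemma 2.3 and using (5), we get
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\beta_t\big(\mathcal G(\bar z)-\tfrac14\|\bar z-z^*\|^2\big)\le\Phi_t-\tfrac12\beta_t\mathcal G(\bar z).$$
Both claims follow, since $\Phi_0\le\frac34\|z^0-z^*\|^2$, $\Phi_T\ge\frac12B_T\|z^T-z^*\|^2$ and $\beta_{T-1}=\eta B_T$. ∎

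*Remark 1.* These bounds concern last iterates, which keep the structure induced by $g$. They also control the objective, because smoothness of $f$ and (5) give $P(x)-P(x^*)\le(1+\|A\|^2)\mathcal G(z)$.

*Remark 2.* Storing one value per component comes from SAGA [2]. A pull towards the stored point is used by Alacaoglu and Malitsky [3]. The closest construction is that of Nguyen et al. [4], whose partial-gradient oracles have separate memories and share a budget of metrics. Lemma 2.2 plays the role of that budget here.

## 3. Efficient Implementation of EDAPD on Sparse Data

Executed literally, a deferred arc $(u,v)$ costs a product whenever $u$ is drawn. We now postpone this work until $v$ is drawn. This is possible because a dual-averaging step depends on the past only through a linear sum. The next lemma adapts the two-sequence decomposition of [1, Section 4] to single arcs. Charging an edge to its cheaper endpoint is an old device in graph algorithms [5].

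**Lemma 3.1.** *Let $p^0_{uv}=-z^0_u$. When $(u,v)$ is selected at iteration $t$, add $(\beta_t\Lambda/r_{uv}-B_{t+1})\Delta^t_{uv}$ to $p_{uv}$. Let $o^0_v=0$, and add $\beta_t\delta^t_v$ to $o_v$ when $v$ is the line drawn. Then*
$$s^t_v=o^t_v+\sum_uJ_{vu}\big(B_t\hat z^t_{uv}+p^t_{uv}\big).\tag{7}$$
*Replacing $B_t$ by $B_{t+1}$ in (7) gives $(s^t+\beta_tw^t)_v$.*

*Proof.* Both sides vanish at $t=0$. During iteration $t$, the vector $B_t\hat z^t_{uv}+p^t_{uv}$ increases by $\beta_t\hat z^t_{uv}$, and by a further $\beta_t(\Lambda/r_{uv})\Delta^t_{uv}$ if the arc is selected. The right side of (7) therefore increases by $\beta_t(w^t+\delta^t)_v$. The last claim follows from $B_{t+1}-B_t=\beta_t$. ∎

**Theorem 3.2.** *Let $0<\epsilon\le\frac12$. In class $\ell$, EDAPD achieves $\mathbb E\|z^T-z^*\|^2\le\epsilon\|z^0-z^*\|^2$ with $O((N+\Psi_\ell)\log(1/\epsilon))$ products in expectation. In class 2 with $k=1$, the same bound holds for the total number of arithmetic operations and scalar proximal mappings.*

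*Proof.* Take $T=\lceil5\Lambda\log(2/\epsilon)\rceil$ in Theorem 2.4.

For each $v$, maintain the sums of $J_{vu}\hat z_{uv}$ and of $J_{vu}p_{uv}$ over the non-deferred arcs entering $v$. When such an arc is selected, the single product $J_{vu}\Delta^t_{uv}$ updates both sums.

The deferred arcs leaving a line $u$ are always selected together. They therefore share one pair $(\hat z,p)$, which we store at $u$ and update without a product. Their contribution to $\delta^t_u$ is a precomputed multiple of their common $\Delta^t$.

An iteration needs only the coordinate $\bar z_v$ of the line $v$ that is drawn. If $v$ is separable, $\bar z_v$ depends only on $(s^t+\beta_tw^t)_v$. We compute this from (7), with one product for each deferred arc entering $v$. If $v$ is not separable, $\bar z_v$ depends only on coordinates of non-separable lines, and no deferred arc enters these.

In one iteration, a non-deferred arc thus costs a product with probability $r_{uv}/\Lambda$, and a deferred arc with probability $\lambda_v/\Lambda$. Both are at most $(1+\nu_{uv})/\Lambda$. Initialization and output cost $O(N)$ products. The expected total is at most $T(2N+\Psi_\ell)/\Lambda+O(N)$, as required.

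In class 2 with $k=1$, draw lines from an alias table. Keep the non-deferred arcs leaving each line in a heap ordered by rate, so that those above the threshold $\xi$ can be listed in time proportional to their number. An iteration then takes constant time per product, plus a constant. Substituting $R_u$ for $\chi_u$ makes each term of the sum in (2) at least $m_{uv}$. Hence $\chi_u\ge R_u$ and $\Lambda\le2N+\Psi_2$, which bounds $T$.

Finally, the preprocessing takes time $O(N)$. Between consecutive breakpoints $c_v^3/m_{uv}^2$, equation (2) is a cubic in $\chi_u^{1/3}$. Repeated median selection finds the correct interval in time $O(N_u)$, and we count solving a cubic as one operation. ∎

The next result compares $\Psi_\ell$ with the quantities in earlier running times. Here $k=1$, and $a_i$ is the $i$-th row of $A$.

**Corollary 3.3.** *The following hold for every matrix $A$.*

*(i)* $\Psi_1\le2\sum_iN_i\|a_i\|\le2N\bar R$.

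*(ii)* $\Psi_0\le2\sqrt N\max\big\{\sum_i\|a_i\|_1^2,\ \sum_j\|A_{:j}\|_1^2\big\}^{1/2}$.

*(iii)* $\Psi_2\le2N^{2/3}\big(\|A\|_F\sum_i\|a_i\|_1\|a_i\|\big)^{1/3}$.

*Proof.* Hölder's inequality gives
$$\chi_u\le\|m_u\|_{2/3}\le\min\big\{N_uR_u,\ \sqrt{N_u}\,\|m_u\|_1\big\}.\tag{8}$$
For (i), use (8) on the rows and $\nu_{ji}\le\|a_i\|$ on the columns. For (ii), sum (8) and apply Cauchy–Schwarz.

For (iii), let $t_u$ be the sum of $\|a_i\||a_{ij}|$ over the entries of line $u$. For a row, (8) gives $t_u\ge\chi_u^2N_u^{-3/2}$. For a column, (4) gives
$$t_u\ge\chi_u^{-1/2}\sum_v\nu_{uv}^{5/2}\ge\chi_u^2N_u^{-3/2}.$$
In class 2, every line also satisfies $\|A\|_F^2\ge\sum_v\nu_{uv}^2\ge\chi_u^2/N_u$. Thus $\chi_u\le N_u^{2/3}(\|A\|_Ft_u)^{1/3}$. Summing with Hölder's inequality proves (iii). ∎

*Remark 3.* Up to the factor 2, the right sides above are the coefficients of $1/\sqrt{\mu\gamma}$ in three known bounds:

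- (i) is the bound of SDAPD, later matched by PURE-CD [6].
- (ii) is the regression bound of Carmon, Jin, Sidford and Tian [7], which improves the general bound in [8].
- (iii) is the regression bound of Gupta and Sidford [9].

The last two concern least squares with $A^\top A\succeq\mu I$. That problem reduces to class 2 at a logarithmic cost, since a proximal-point step with penalty $\frac\mu2\|x-x'\|^2$ halves the distance to the solution. EDAPD therefore matches all three bounds at once. An earlier entrywise method for class 2 is SPD1-VR [10], which is not accelerated. Bounds that use more than the entry sizes, such as leverage scores [11], are not comparable with ours.

*Remark 4.* The gain can be polynomial. Suppose that $n=d$ and each line has entry sizes $1,2^{-2},\dots,n^{-2}$. Then $\Psi_0=O(n)$, while the right sides of (i)–(iii) have orders $n^2$, $n^{3/2}$ and $n^{11/6}$.

The truncation in (2) matters as well. Let $n=d^3$, with one unit entry in each row, $d^2$ unit entries in each column, and all other entries of size $d^{-5/2}$. Rows have $\chi_u=O(1)$, and in class 1 columns satisfy $\chi_u\le\sqrt2d^2+\chi_u^{1/3}d^{4/3}$. Hence $\Psi_1=O(d^3)$, while $\Psi_0$ and all three right sides are at least $d^4$.

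## 4. Lower Complexity Bound

In this section, a method knows $m$, $f$ and $g$ completely and may perform any randomized computation. It learns about $A$ only through products. We fix $\ell\in\{0,1\}$ and a budget of $Q$ products, and assume that $\Psi_\ell\ge144N$.

In our hard instance, the squared solution is the stopping distribution of a random walk on a forest. To follow one path of the walk, a method must perform the products on that path in the right order. The first lemma limits how many paths any one order can serve.

**Lemma 4.1.** *Let $v_1,v_2,\dots$ be independent letters with law $(q_v)$ on an alphabet of size $a$. Fix a string of length $Q'$, and let $K$ be the least $l$ such that $v_1\cdots v_l$ is not a subsequence of it. Then*
$$\mathbb EK\le\frac{2(Q'+a)}{\big(\sum_v\sqrt{q_v}\big)^2}.$$

*Proof.* Let $U(t)$ be the sum of $q_{v_1}\cdots q_{v_l}$ over all words, including the empty word, that are subsequences of the first $t$ letters of the string. Then $U:=U(Q')=\mathbb EK$. Put $\hat U_v(t)=U(t'-1)$, where $t'\le t$ is the last position of $v$, and put $\hat U_v(t)=0$ if there is none. Sorting words by their last letter gives
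$$U(t)=1+\sum_vq_v\hat U_v(t).$$

If $v$ occurs $Q_v$ times in the string, then $\hat U_v$ takes at most $Q_v+1$ values, one of which is $0$. For $s\in[0,U)$, let $b_v(s)$ be the largest of these values not exceeding $s$. At the first $t$ with $U(t)>s$, every $\hat U_v(t)$ is at most $s$. Hence
$$\sum_vq_v\big(s-b_v(s)\big)\le s-\big(U(t)-1\big)\le1.$$
The function $s-b_v(s)$ is a sawtooth with at most $Q_v+1$ teeth, so its integral over $[0,U)$ is at least $U^2/(2(Q_v+1))$. Integrating gives $U\sum_vq_v/(Q_v+1)\le2$. The Cauchy–Schwarz inequality completes the proof. ∎

**The walk.** Call a line $u$ *active* if $\chi_u\ge36N_u$. The sum $\Psi'$ of $\chi_u$ over active lines is at least $\Psi_\ell-72N\ge\Psi_\ell/2$.

The *letters* of an active line $u$ are the lines $v$ with $\nu_{uv}\ge18$. Their values $\nu_{uv}$ sum to at least $\chi_u/2$. With sums taken over letters, and suppressing $u$, define
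$$Z=\sum_v\nu_{uv}^2,\qquad q_v=\frac{\nu_{uv}^2}Z,\qquad\tau=\frac{3\chi_u}Z,\qquad\kappa(v)=\tau+\frac3{\nu_{uv}}.$$
We have $9\chi_u\le Z\le(\sum_v\nu_{uv})^{1/2}(\sum_v\nu_{uv}^3)^{1/2}\le\chi_uR_u$. Together with (4), this gives
$$\frac3{\min\{R_u,c_v\}}\le\kappa(v)\le\frac12,\qquad\sum_vq_v\kappa(v)\le2\tau,\qquad\Big(\sum_v\sqrt{q_v}\Big)^2\ge\frac{\tau\chi_u}{12}.\tag{9}$$

Each active line $u$ has a tree. It contains a *hub* for every word of length at most $Q+1$ in the letters of $u$, and the empty word is the root. Every nonempty word also has a *relay*, placed between its hub and the hub of the word with the last letter removed. Let $\Omega$ be the set of nodes of all the trees.

A particle starts at the root of $u$ with probability $\chi_u/\Psi'$. At a node $\omega$ it stops with probability $\kappa_\omega$, and otherwise moves to a child. From a hub it chooses the letter $v$ with probability $q_v$. The stopping probabilities are:

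- $\tau$ at the root;
- $\kappa(v)$ at both nodes of a word of length at most $Q$ ending in $v$;
- $\frac12$ at the relay and $1$ at the hub of a word of length $Q+1$.

Let $\pi_\omega$ be the probability of visiting $\omega$, and put $\zeta_\omega=\sqrt{\pi_\omega\kappa_\omega}$. Then $\sum_\omega\zeta_\omega^2=1$.

**The shapes.** Each node receives a nonnegative unit vector $\varphi_\omega\in\mathbb R^V$, called its *shape*. For nonnegative unit vectors $a,b$, write $a\vee b=(a+b)/\|a+b\|$. This vector has inner product at least $1/\sqrt2$ with each of $a$ and $b$. The root of $u$ has as its shape the coordinate vector $e_u$. A word ending in $v$ uses the following shapes and matrix $C$.

| | relay | hub | $C$ |
|---|---|---|---|
| $v$ not separable | $e_v\vee(m_u/R_u)$ | $e_u$ | $\frac12m_ue_u^\top$ |
| $v$ separable | $e_v$ | $e_u\vee(m_v/R_v)$ | $\frac12e_vm_v^\top$ |

Each shape is supported on the columns or on the rows, and we call the node *primal* or *dual* accordingly. The two kinds alternate along each path. In class 1, every dual shape is a coordinate vector.

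**Lemma 4.2.** *There is an instance of class $\ell$, with blocks $z_a\in\mathbb R^\Omega$ for $a\in V$ and with $\|A_{ij}\|\le m_{ij}$, whose saddle point is $z_a^*(\omega)=\zeta_\omega\varphi_\omega(a)$.*

*Proof.* For a parent $\omega$ and child $\omega'$, let $\sigma_{\omega'}=\pi_{\omega'}/(\zeta_\omega\zeta_{\omega'})$. Then $\sigma_{\omega'}^2=\pi_{\omega'}/(\pi_\omega\kappa_\omega\kappa_{\omega'})$. We first find a $V\times V$ matrix $C_{\omega'}$ with
$$0\le C_{\omega'}(a,b)\le m_{ab}/2,\qquad\varphi_\omega^\top C_{\omega'}\varphi_{\omega'}=\sigma_{\omega'}.$$

On an edge from a hub to a relay with letter $v$, (4) gives
$$\sigma_{\omega'}^2\le\frac{q_v}{\tau\cdot3/\nu_{uv}}=\frac{\nu_{uv}^3}{9\chi_u}\le\frac{m_{uv}^2}9.$$
The matrix $\frac12m_{uv}e_ue_v^\top$ pairs the two shapes to at least $m_{uv}/(2\sqrt2)$, so we scale it down.

On an edge from a relay to a hub, (9) gives $\sigma_{\omega'}\le1/\kappa(v)\le\min\{R_u,c_v\}/3$. The matrix $C$ in the table pairs the shapes to at least $R_u/(2\sqrt2)$ in the first case and $R_v/(2\sqrt2)$ in the second. Again we scale it down.

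Set $J_{ab}(\omega,\omega')=C_{\omega'}(a,b)=-J_{ba}(\omega',\omega)$, with all other coefficients zero. This $J$ is skew-symmetric and couples only rows with columns, so it defines a matrix $A$. The child edges of a hub use distinct entries of $m$, and a relay has one child. Each row and column of $J_{ab}$ therefore has at most two nonzero coefficients, each of size at most $m_{ab}/2$. Hence $\|J_{ab}\|\le m_{ab}$.

Let $L$ be the subspace on which $z(\omega):=(z_a(\omega))_{a\in V}$ is a multiple of $\varphi_\omega$ for every $\omega$. Define $h=+\infty$ outside $L$, and
$$h(z)=\tfrac12\|z\|^2-\sum_{\text{roots }\omega}\frac{\pi_\omega}{\zeta_\omega}\langle\varphi_\omega,z(\omega)\rangle\qquad(z\in L).$$
This function splits as $g(x)+f^*(y)$, with both parts closed and 1-strongly convex. In class 1, $f^*$ is separable because the dual shapes are coordinate vectors.

Conservation of probability, $\pi_\omega=\zeta_\omega^2+\sum_{\text{children}}\pi_{\omega'}$, gives
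$$\zeta_\omega+\sum_{\text{children }\omega'}\sigma_{\omega'}\zeta_{\omega'}=\frac{\pi_\omega}{\zeta_\omega}.$$
If $\omega$ has a parent $\omega^-$, the right side equals $\sigma_\omega\zeta_{\omega^-}$. These equations are exactly the condition $-Jz^*\in\partial h(z^*)$. ∎

Given a list of arcs, call the nodes of the word $v_1\cdots v_l$ in the tree of $u$ *reached* if $(u,v_1),\dots,(u,v_l)$ is a subsequence of the list. Roots are always reached.

**Lemma 4.3.** *For every list of at most $Q$ arcs,*
$$\sum_{\omega\text{ primal, not reached}}\zeta_\omega^2\ge2^{-10}\exp(-384Q/\Psi_\ell).$$

*Proof.* Let $Q_u$ arcs of the list leave the active line $u$. Apply Lemma 4.1 to the string of those endpoints that are letters of $u$. Then $K\le Q+1$, and (9) gives
$$\tau\,\mathbb EK\le\frac{24(Q_u+N_u)}{\chi_u}\le\frac{24Q_u}{\chi_u}+\frac23.$$
A particle starting in this tree visits an unreached node with probability
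$$\mathbb E\Big[(1-\tau)\prod_{l<K}(1-\kappa(v_l))^2\Big]\ge\mathbb E\exp\Big(-4\sum_{l\le K}\kappa(v_l)\Big)\ge\exp(-8\tau\,\mathbb EK).$$
The first inequality uses $1-s\ge e^{-2s}$ on $[0,\frac12]$. The second uses Jensen's inequality, Wald's identity for the stopping time $K$, and (9).

Descendants of unreached nodes are unreached. Average over $u$ with weights $\chi_u/\Psi'$ and apply Jensen's inequality again. The particle stops at an unreached node with probability at least $e^{-16/3}\exp(-192Q/\Psi')$.

The two nodes of a word have values of $\zeta^2$ within a factor 2 of each other, and one of them is primal. Primal nodes therefore carry at least a third of this probability. The claim follows from $\Psi'\ge\Psi_\ell/2$ and $e^{-16/3}/3>2^{-10}$. ∎

It remains to hide the unreached nodes from an arbitrary method.

**Theorem 4.4.** *Let $\ell\in\{0,1\}$, and let $m$ be any array with $\Psi_\ell\ge144N$. For every $Q$ there is a block dimension $k$ with the following property. For every randomized method making at most $Q$ products, there is an instance of class $\ell$ with $\|z^*\|=1$ on which its output $x$ satisfies*
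$$\|x-x^*\|^2\ge2^{-11}\exp(-384Q/\Psi_\ell)$$
*with probability at least $9/10$.*

*Proof.* Let $M=20(Q+d)|\Omega|$. Take $M$ copies of the instance in Lemma 4.2, keeping the linear term only in the first. Each block is now an $\Omega\times M$ matrix, on which $J_{vu}$ acts from the left. Row $\omega$ of $z_a^*$ is $\zeta_\omega\varphi_\omega(a)e_1^\top$, where $e_1\in\mathbb R^M$.

Group the nodes by shape. Let $O=\bigoplus_\varphi O_\varphi$, where the $O_\varphi$ are independent, uniformly random orthogonal maps of the matrices supported on the nodes of shape $\varphi$. Rotate every block by the same $O$. The subspace constraint is unchanged, the instance stays in class $\ell$, and a product becomes a multiplication by $OJ_{vu}O^\top$.

We reveal $O$ gradually. At any time, $O_\varphi$ has been revealed on a subspace $S_\varphi$. Given the past, the maps $O_\varphi$ are independent and uniform among those with the revealed restrictions. Initially we reveal $O$ on the shape components of the linear term. These are supported on roots, and they determine $f$ and $g$.

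When the method submits a vector $a$ along $(u,v)$, we first reveal $O^\top a$. For each shape, its component orthogonal to $S_\varphi$ has known length and a uniformly random direction. We generate these directions by projecting a fresh standard Gaussian $\Omega\times M$ matrix. We then reveal $O$ on the shape components of $J_{vu}O^\top a$, which determines the answer. At the end, we reveal $O^\top x_j$ in the same way for each of the $d$ output blocks.

At most $Q+d$ Gaussian matrices are used. Draw them all in advance, and let $E\subseteq\mathbb R^M$ be the span of their rows. We claim that *in every element of every $S_\varphi$, the rows at currently unreached nodes lie in $E$.*

This holds initially, and adding Gaussian directions preserves it. Each row of $J_{vu}O^\top a$ is a combination of the rows of $O^\top a$ at neighbouring nodes. An unreached node with a reached neighbour must be a relay whose parent is reached. By construction, the parent's row contributes to it only if $(u,v)$ is the arc of that relay's last letter. In that case the relay becomes reached. This proves the claim.

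Applying the claim to the output gives
$$\|x-x^*\|^2\ge\mathrm{dist}^2(e_1,E)\sum_{\omega\text{ primal, not reached}}\zeta_\omega^2.$$
Lemma 4.3 bounds the sum for every list of arcs, however adaptively it was chosen. The law of $E$ is rotation invariant and $\dim E\le M/20$, so $\mathbb E[1-\mathrm{dist}^2(e_1,E)]\le1/20$. By Markov's inequality, $\mathrm{dist}^2(e_1,E)\ge\frac12$ with probability at least $9/10$. Averaging over $O$ yields a fixed instance with the stated property. ∎

**Corollary 4.5.** *Let $\ell\in\{0,1\}$, $\mu,\gamma>0$ and $0<\epsilon\le2^{-12}$. Let $m$ be any array with $\Psi_\ell/\sqrt{\mu\gamma}\ge144N$. Consider methods that achieve*
$$\mu\|x-x^*\|^2\le\epsilon\big(\mu\|x^*\|^2+\gamma\|y^*\|^2\big)$$
*with probability at least $2/3$ on every instance of class $\ell$ with sizes $m$, in every block dimension. The least number of products that suffices is*
$$\Theta\left(\frac{\Psi_\ell}{\sqrt{\mu\gamma}}\log\frac1\epsilon\right),$$
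*with universal constants.*

*Proof.* Rescale to $\mu=\gamma=1$. Theorem 4.4 forces $384Q/\Psi_\ell\ge\log(2^{-11}/\epsilon)\ge\frac1{12}\log(1/\epsilon)$. Conversely, run EDAPD from $z^0=0$ with target $\epsilon/6$, and abort it at six times the bound on its expected number of products. By Markov's inequality, it fails with probability at most $1/3$. ∎

*Remark 5.* Suppose that the rows have equal norms and the nonzero entries within each row have equal sizes. Then $\Psi_1\ge N\bar R$, so SDAPD is optimal in class 1 whatever the positions of the nonzeros. Remark 4 shows that it can otherwise be polynomially suboptimal. Comparing $\Psi_1$ with $\Psi_0$ also identifies what the finite-sum structure is worth: it caps the cost of each entry in a column at the norm of that entry's row.

*Remark 6.* The lower bounds of Lan and Zhou [12] and of Woodworth and Srebro [13] count calls to whole summands. The matching bounds in [4] concern couplings on disjoint pairs of blocks, for linear-span methods. The quantity $(\sum_v\sqrt{q_v})^2$ in Lemma 4.1 is familiar from the square-root rule in broadcast scheduling [14]. Gradually revealing a random rotation is a standard technique; see [13, 15].

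## 5. Conclusion

Dual averaging can skip small entries as well as zero ones, and formula (2) says how often. For ill-conditioned problems in the classes solved by DAPD and SDAPD, the resulting number of products is optimal for every array of entry sizes. For fully separable problems, EDAPD achieves a running time that matches or improves the earlier bounds in Corollary 3.3.

The lower bound has two limits. It requires blocks of large dimension, so it is not an arithmetic lower bound for scalar matrices. It also uses a non-separable regularizer, so the exact complexity of class 2 for a general array remains open. We have not tested EDAPD numerically.
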